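# On the optimal decay of the parameters of approximating ReLU neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the weights and biases of a fully connected ReLU network can be when it uniformly approximates $q$-smooth functions on $[0,1]^d$. Holler and Morina obtained polynomially growing parameters, and Nagler recently attained the optimal width-depth rate with parameters bounded by one. We show that the parameters can decay, and that the reciprocal of the width is the threshold. For width $N$, depth $L$ and a parameter bound $1/(N-2)\le B\le1$, put $\gamma=\log(NB)$. We identify, up to a constant factor, a critical depth below which the worst-case error is at least $1/4$. Above it, the error has the exact order $(N^2L^2\gamma)^{-q}$ if $d=1$ and $(N^2L^2\min(\gamma,\gamma^2))^{-q/d}$ if $d\ge2$. For $B\le1/N$, no depth brings the error below $1/4$.

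## 1 Introduction

The accuracy of a neural network is limited by its width, its depth and the magnitude of its parameters $\theta$. The last quantity enters covering numbers, generalization bounds and the choice of a weight decay penalty. It is therefore natural to ask how small $\|\theta\|_\infty$ can be at a given size and accuracy.

Holler and Morina [3] studied this question for the construction of Lu, Shen, Yang and Zhang [8]. For $f\in\mathcal C^q([0,1]^d)$, their main theorem gives the error $\mathcal O((NL)^{-2q/d})$ with width $\mathcal O(N\log N)$, depth $\mathcal O(L^2\log L)$ and
$$\|\theta\|_\infty=\mathcal O\big(\max(N^{(6q-3)/d}L^{(6q-2)/d},\,NL(N+L^2))\big).$$
Nagler [9] has since obtained the error $\mathcal O((N^2L^2\log N)^{-q/d})$ with width $\mathcal O(N)$, depth $\mathcal O(L)$ and $\|\theta\|_\infty\le1$. We prove matching upper and lower estimates for parameter bounds below one. In the format of [3], our result implies the following.

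**Theorem (Simplification of Theorem 3).** *Suppose that $\|f\|_{\mathcal C^q([0,1]^d)}\le1$ and $N,L\in\mathbb N$. Some ReLU network $f_{N,L}$ of width $\mathcal O(N)$ and depth $\mathcal O(L)$ satisfies*
$$\|f-f_{N,L}\|_{L^\infty([0,1]^d)}=\mathcal O\big((N^2L^2+N^2L\log N)^{-q/d}\big)\qquad\text{and}\qquad\|\theta_{f_{N,L}}\|_\infty\le N^{-1+1/L}.$$
*For fixed $\eta\in(0,1]$ and $N\ge2$, the error $\mathcal O((N^2L^2\log N)^{-q/d})$ is attained at the same orders of width and depth with $\|\theta_{f_{N,L}}\|_\infty\le N^{-1+\eta}$.*

The full theorem shows that the second error bound requires $\eta$ to stay away from zero. It also reveals two effects close to the threshold $1/N$. Functions that change sign need much more depth than a Lipschitz estimate suggests, and dimension one obeys a different law from all higher dimensions.

**Scope of the paper.** Section 2 relates the result and its proof to earlier work. Section 3 states the main theorem and proves the general upper bound. Appendix A contains the lower bounds. Appendix B proves the stronger upper bound for $d=1$.

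## 2 Comparison to existing literature

Table 1 lists the closest results for ReLU networks.

| Result | Range | Width | Depth | Approximation | Parameters |
|---|---|---|---|---|---|
| [3] | $q\in\mathbb N$ | $N\log N$ | $L^2\log L$ | $(NL)^{-2q/d}$ | polynomial in $N,L$ |
| [16] | $q>0$ | $N$ | $L$ | $(NL)^{-2q/d}$ | not tracked |
| [13] | $q\le1$ | $N$ | $L$ | $(N^2L^2\log N)^{-q/d}$ | not tracked |
| [10, 11] | $q=d=1$ | $N$ | $L$ | $(N^2L^2\log N)^{-1}$ | $1$ |
| [9] | $q>0$ | $N$ | $L$ | $(N^2L^2\log N)^{-q/d}$ | $1$ |
| Th. 3 | $q>0$ | $N$ | $L$ | $(N^2L^2\log N)^{-q/d}$ | $N^{-1+\eta}$ |
| Th. 3 | $q>0$ | $N$ | $L$ | $(N^2L^2+N^2L\log N)^{-q/d}$ | $N^{-1+1/L}$ |

*Table 1: Uniform approximation of $q$-smooth functions, with constant factors omitted.*

The quantity $\log(NB)$ appears in the entropy estimates of Ou and Bölcskei [10]. It also appears in the sharp fixed-depth $L^p$ rates of Li, Shen, Yang and Zhang [7], which concern $q\le1$ and a specially designed activation. Both results assume $B\ge1$. Constraints on products of layer norms, as in [5], define different classes of networks.

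Our proof uses several known devices:

- bit extraction [1], with gaps between the digits [14] (see [9, 11] for versions with controlled weights);
- squaring by sawtooth functions and a dictionary of local patterns [17];
- the storage of about $N^2$ numbers in two layers [12];
- the coding of neighboring Taylor polynomials by their differences [6, 18];
- medians of shifted approximations [8, 9];
- amplification by duplicated neurons [11].

The counting part of our lower bound is standard, see [9, 10]. The tendency of deep networks with small Frobenius norms toward rank one is known from [2, 4, 15].

To our knowledge, the sharp dependence on $B<1$, the critical depth, the area argument for $d\ge2$ and the construction of Appendix B are new.

## 3 Decay of parameters of approximating neural networks

Write $\sigma(t)=\max(t,0)$. We count width and depth as in [3].

**Definition 1.** A network of depth $L$ is a composition of $L$ affine maps $z\mapsto w^lz+\beta^l$, with $\sigma$ applied entrywise after each map except the last. Its width is the largest dimension that occurs. The class $\mathcal{FNN}(N,L,B)$ consists of the functions $[0,1]^d\to\mathbb R$ realized with width at most $N$, depth at most $L$, and all weights and biases in $[-B,B]$.

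Fix $d\in\mathbb N$ and $q>0$. Let $\mathcal F$ be the unit ball of $\mathcal C^q([0,1]^d)$. Thus all derivatives of order at most $\lfloor q\rfloor$ are bounded by one. If $q\notin\mathbb N$, those of order $\lfloor q\rfloor$ are also $(q-\lfloor q\rfloor)$-Hölder with constant one. We study
$$E(N,L,B)=\sup_{f\in\mathcal F}\ \inf_{\phi\in\mathcal{FNN}(N,L,B)}\|f-\phi\|_{L^\infty([0,1]^d)}.$$
Logarithms are natural. The letter $C$ and the symbols $\lesssim,\asymp$ refer to constants that depend only on $d$ and $q$. We record the best previous result for comparison. It is not used in the proofs.

**Theorem 2** ([9]). *There is $A\in\mathbb N$, depending only on $d$ and $q$, such that $E(AN,AL,1)\asymp(N^2L^2\log N)^{-q/d}$ for all $N\ge2$ and $L\ge1$.*

For $B>1/N$ define
$$\gamma=\log(NB),\qquad L_*=\frac{\log(1+N\gamma)}{\gamma}\left(1+\frac{\log(1+1/\gamma)}{\gamma}\right).\tag{1}$$

**Theorem 3.** *There are $N_0,c_*,C_*>0$, depending only on $d$ and $q$, such that the following holds for all integers $N\ge N_0$ and $L\ge1$.*

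*(i) If $B\le1/N$, then $E(N,L,B)\ge1/4$.*

*(ii) If $1/(N-2)\le B\le1$ and $L\le c_*L_*$, then $E(N,L,B)\ge1/4$.*

*(iii) If $1/(N-2)\le B\le1$ and $L\ge C_*L_*$, then*
$$E(N,L,B)\asymp\begin{cases}(N^2L^2\gamma)^{-q},&d=1,\\[2pt] \big(N^2L^2\min(\gamma,\gamma^2)\big)^{-q/d},&d\ge2.\end{cases}$$

In (ii) and (iii) we have $2/N\le\gamma\le\log N$ and
$$L_*\gtrsim\frac{\log N}{\min(\gamma,\gamma^2)}\ge1.\tag{2}$$
For $\gamma\ge1$ this is immediate. For $\gamma\le1$, both logarithms in the formula for $L_*$ are at least $\log2$, and their sum is at least $\log N$. If $\gamma$ is bounded below by a positive constant, then $L_*\asymp\gamma^{-1}\log N$.

To obtain the simplified theorem, use the width $C_1N$ with an integer $C_1\ge\max(N_0,3)$, and take $B=N^{-1+\eta}$. Then $\gamma=\log C_1+\eta\log N\ge1$ and $L_*\lesssim1/\eta$. The two assertions follow from (iii) with $\eta=1/L$ and with $\eta$ fixed, respectively.

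From now on $N$ is sufficiently large. Except in the proof of (i), we assume $1/(N-2)\le B\le1$. The general upper bound is proved in three steps.

1. We allow a network with weights of size $1/N$ to compute a small multiple of the desired function, and estimate the depth needed to restore its scale.
2. We construct an approximation for which this multiple is not too small.
3. We balance the depths used for computation and for amplification.

### 3.1 Estimating the depth needed for amplification

Call a network of depth at least two and width at most $N$ *normalized* if:

- each row of $w^1$ has $\ell^1$-norm at most one;
- all entries of $w^l$, $l\ge2$, have modulus at most $1/N$;
- all biases have modulus at most one, and those of the first and last layers at most $1/2$.

A possibly vector-valued map $\Phi$ has *cost* $(T,G)$, where $G\ge0$, if $e^{-G}\Phi$ is realized on its domain by a normalized network of depth at most $T$.

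**Lemma 4.** *(a) Costs add under composition.*

*(b) Let $1\le m\le N/2$. Consider a network of depth $T\ge2$ whose input dimension, output dimension and parameters are bounded by $m$. Suppose that each hidden layer consists of at most $m$ neurons, together with at most $N/2$ further neurons whose outgoing weights are bounded by $1/N$. Then the realized map has cost $(T,T\log(4m^2))$.*

*Proof.* (a) Let normalized networks realize $e^{-G_1}\Phi_1$ and $e^{-G_2}\Phi_2$. Multiply all biases of the second by $e^{-G_1}$. By homogeneity of $\sigma$, the composition now realizes $e^{-G_1-G_2}\Phi_2\circ\Phi_1$. Merge the two adjacent affine maps. The merged weights are bounded by $1/N$, and the merged biases by $1/2+1/2$.

(b) Replace each neuron of the first kind by $\lfloor N/(2m)\rfloor\ge N/(4m)$ copies, and divide its outgoing weights by the number of copies. The width is now at most $N$, and the weights after the first layer are bounded by $4m^2/N$. Divide every weight matrix by $4m^2$, and the $l$-th bias by $(4m^2)^l$. The resulting network is normalized, and its output has been divided by $(4m^2)^T$. ∎

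**Lemma 5.** *If $g:[0,1]^d\to[0,\infty)$ has cost $(T,G)$, then $g-1\in\mathcal{FNN}(N,L,B)$ whenever $L\ge T+G/\gamma+CL_*$.*

*Proof.* Divide the first weight matrix and all biases of the normalized network by $N$, and replace its output neuron by $N$ hidden copies. Each copy has the value $e^{-G}g/N\ge0$, and all parameters are bounded by $1/N\le B$.

A further layer with equal weights and zero biases can multiply this common value by any factor in $[0,e^\gamma]$. Hence, for $K\ge1$, we obtain $N$ copies of $Kg$ after $\lceil(G+\log N+\log K)/\gamma\rceil$ more layers.

It remains to subtract one, which is in general too large to be a bias. Put
$$k=\lfloor N(1-e^{-\gamma/2})\rfloor,\qquad t=1+\Big\lceil\frac2\gamma\log(1+N\gamma)\Big\rceil,\qquad K=(N/k)^{t+1}.$$
Since $e^{-\gamma}\le1-2/N\le(1-1/N)^2$, we have $k\ge1$. Moreover,
$$(N-k)B\ge e^{\gamma/2},\qquad N/k\le\frac2{1-e^{-\gamma/2}}\le2+\frac4\gamma.$$

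Append $t$ layers, each split into blocks of $k$ and $N-k$ neurons. The first block starts from $k$ copies of $Kg$ and uses weights $1/N$ and zero biases. The second starts from zero and uses weights and biases $B$. Its final common value $a$ satisfies
$$a\ge\frac1N\sum_{j=0}^{t-1}e^{\gamma j/2}\ge\frac2{N\gamma}\big(e^{\gamma(t-1)/2}-1\big)\ge2.$$
Use the output weights $1/N$ on the first block and $-1/((N-k)a)$ on the second. They are bounded by $B$, and the output is $g-1$.

Finally, $\gamma\le\log N$ gives $\gamma\le\log(1+N\gamma)$, so $t\lesssim\gamma^{-1}\log(1+N\gamma)$. By (1) and (2),
$$t+\gamma^{-1}\big(\log N+(t+1)\log(2+4/\gamma)\big)\lesssim L_*.\qquad∎$$

### 3.2 Estimating the cost of the approximation

Fix integers $b\ge2$ and $D\ge1$ with $N\le b^D$. Put $n=\lfloor N/2\rfloor$ and $\eta=1/(2ND)$. We use two kinds of operations on a state of at most $C$ real coordinates.

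A *step* is a network with one hidden layer, whose width and parameters are bounded by $b^C$.

A *call* is specified by an integer $0\le l<D$ and functions
$$\tau_m(t)=\tau_m(0)+\sum_{a=0}^{n-1}c_{ma}\sigma(t-a),\qquad|\tau_m(0)|\le1,\quad|c_{ma}|\le2,\quad0\le m<n.$$
It reads five coordinates $i,j,k,j_2,k_2$, and adds
$$\eta^3\sum_{m=0}^{n-1}\sigma\big(\tau_m(i)-(j_2-2mj+m^2)-(k_2-2lk+l^2)\big)\tag{3}$$
to a sixth. The other coordinates are unchanged.

We realize a call with two hidden layers. Each coordinate $v$ is carried by two neurons $\sigma(\pm v)$, called *registers*. Each layer also has $n$ *table neurons*. In the first layer these are $\sigma(\eta(i-a))$. In the second they are $\sigma(\eta^2(\cdots))$, with the brackets from (3). All parameters are bounded by one, and all weights leaving table neurons are bounded by $2\eta\le1/N$.

A *program* is a composition of at most $CD$ steps and calls. For use in Appendix B, we require that, for every input, the state entering a call contains the coordinate
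$$s=\eta\sum_{a=0}^{n-1}\sigma(i-a).\tag{4}$$
This is the sum of the table neurons in the first layer of the call.

Programs may carry extra coordinates, and a bounded number of programs may be composed. Minima and maxima of two coordinates are steps. By linear interpolation, so is any function $\{0,\dots,b^C\}\to[-C,C]$. Affine maps with coefficients bounded by $b^{CD}$ are programs, since we may scale them down and then multiply repeatedly by $b$. For $\rho\ge0$ we write $\operatorname{cl}(t,\rho)=\max(-\rho,\min(t,\rho))$.

Only a bounded number of constructions occur below. There is therefore an integer $C_0=C_0(d,q)$ such that $b^{C_0}$ bounds the widths and parameters of all their steps, as well as the number of registers. By Lemma 4,
$$\text{if }b^{C_0}\le N/2,\text{ then each of our programs has cost }(CD,\,CD\log b).\tag{5}$$

**Complexity estimation for arithmetic.** Put $r=\lceil q\rceil-1$. Let $\operatorname{sq}$ be the piecewise linear interpolant of $t^2$ at the integers.

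**Lemma 6.** *Let $2\le K\le b^{CD}$. There are programs that compute:*

*(a) $\lfloor t\rfloor$, for all $t\in[0,K]$ with $t-\lfloor t\rfloor\le1-1/K$;*

*(b) $\operatorname{sq}(t)$, for all $t\in[0,K]$;*

*(c) the value of a polynomial of degree at most $r$, up to error $1/K$, from a point of $[0,1]^d$ and a coefficient vector bounded by $C$.*

*Proof.* Let $p(t)=\operatorname{dist}(t,\mathbb Z)$. Then $p(bt)=p(b\,p(t))$, and $u\mapsto p(bu)$ is a step on $[0,1]$. Choose $m\le CD$ with $b^m\ge K+1$. For $t\in[0,K+1]$ and $u=t/b^m$, a program successively computes $p(u),p(bu),\dots,p(b^mu)=p(t)$.

(a) For $v=t-\lfloor t\rfloor\le1-1/K$ we have
$$v=\min\Big(1-p(t),\ p(t)+K\sigma\big(\tfrac14-p(t+\tfrac14)\big)\Big).$$
Indeed, if $v\le1/2$, the two entries are $1-v$ and $v$. Otherwise they are $v$ and $1-v+K\min(v-\frac12,1-v)\ge v$.

(b) Let $Q=p(1-p)$, and let $H$ be its piecewise linear interpolant at $b^{-1}\mathbb Z$. Then $H=H\circ p$ and $Q(u)-H(u)=b^{-2}Q(bu)$. Iterating the latter identity shows that $\sum_{k<m}b^{-2k}H(b^ku)$ is the piecewise linear interpolant of $Q$ at $b^{-m}\mathbb Z$. Since $Q(u)=u-u^2$ on $[0,1]$,
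$$\operatorname{sq}(t)=b^{2m}\Big(u-\sum_{k=0}^{m-1}b^{-2k}H(p(b^ku))\Big).$$
The sum can be accumulated along the computation above.

(c) We have $|\operatorname{sq}(t)-t^2|\le1/4$. After rescaling, (b) thus approximates squares on a bounded interval to any accuracy $b^{-CD}$. Products follow from $4xy=(x+y)^2-(x-y)^2$, and a bounded number of products suffices. ∎

**Complexity estimation for point fitting.** The calls allow us to store $n^2D$ real numbers.

**Lemma 7.** *Every function $\{0,\dots,n^2D-1\}\to[-C,C]$ is computed by a program.*

*Proof.* After an affine change, assume that the values $T_{ijk}$ lie in $[0,1]$. Here the argument is $i+nj+n^2k$, with $0\le i,j<n$ and $0\le k<D$. Lemma 6 gives $i,j,k$, as well as $j_2=j^2$ and $k_2=k^2$.

Clip $i$ to $[0,n]$ and compute $s=\eta(\operatorname{sq}(i)+i)/2$. This equals (4) for every real $i\in[0,n]$, because both expressions agree at the integers and are linear between them. So (4) holds even for inadmissible inputs.

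For $l=0,\dots,D-1$, perform a call in which $\tau_m$ interpolates $i\mapsto T_{iml}$. The corresponding summand in (3) is
$$\sigma\big(T_{iml}-(j-m)^2-(k-l)^2\big).$$
It equals $T_{ijk}$ if $(m,l)=(j,k)$ and vanishes otherwise. Finally, multiply the accumulated value by $\eta^{-3}\le b^{CD}$. ∎

**Complexity estimation for smooth functions.** We use the entropy bound of Kolmogorov and Tikhomirov [6] in the following form. For $t\ge1/2$, a ball of fixed radius in $\mathcal C^q([0,1]^d)$ contains a $t^{-q/d}$-net for the supremum norm with at most $e^{Ct}$ elements.

**Proposition 8.** *For every $f\in\mathcal F$, some program computes a function $g:[0,1]^d\to[-1,1]$ with*
$$\|f-g\|_{L^\infty([0,1]^d)}\lesssim\epsilon:=(N^2D^2\log b)^{-q/d}.$$

*Proof. Encoding.* Put $R=\lfloor(n^2D)^{1/d}\rfloor$, $M=\lfloor D^{1/d}\rfloor$ and $h=1/(RM)$. Then $h^q(\log b)^{-q/d}\asymp\epsilon$. Divide $[0,1)^d$ into $R^d$ equal cubes, and each cube into $M^d$ cells of side $h$. Enumerate $\{0,\dots,M-1\}^d$ as $\mu_1,\dots,\mu_{M^d}$, with $\mu_1=0$ and $\|\mu_{k+1}-\mu_k\|_1=1$.

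Fix a cube with lower corner $x_1$, and let $x_k=x_1+h\mu_k$. Define rounded Taylor polynomials and rescaled residuals by
$$P_k(x)=h^q\sum_{|\alpha|\le r}\Big\lfloor h^{|\alpha|-q}\frac{\partial^\alpha f(x_k)}{\alpha!}\Big\rfloor\Big(\frac{x-x_k}h\Big)^\alpha,\qquad e_k(y)=h^{-q}(f-P_k)(x_k+hy).$$
By Taylor's theorem, $\|e_k\|_{\mathcal C^q([0,1]^d)}\le C$. Hence there is a set $\mathcal G$ of at most $b^C$ functions bounded by $C$, independent of $f$, that contains some $\hat e_k$ with $\|e_k-\hat e_k\|_\infty\le(\log b)^{-q/d}$.

For $k<M^d$ let
$$\pi_k(y)=h^{-q}(P_{k+1}-P_k)(x_k+hy),$$
and put $\pi_{M^d}=0$. These polynomials have integer coefficients, since $(x_{k+1}-x_k)/h\in\mathbb Z^d$. They are bounded by $C$ on $[0,1]^d$, since both $P_k$ and $P_{k+1}$ are within $Ch^q$ of $f$ on the $k$-th cell. Thus they belong to a fixed set $\Pi$ with at most $C$ elements.

Let $c_k$ be the coefficient vector of $P_k$ in the variable $x-x_1$. It is bounded by $C$. The difference $c_{k+1}-c_k$ is determined by $k$ and $\pi_k$, in the same way for every cube.

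Number $\Pi\times\mathcal G$ by $0,\dots,A-1$, where $A\le b^C$. Let $\xi_k$ be the number of $(\pi_k,\hat e_k)$, and put
$$Y_k=\sum_{j=k}^{M^d}2\xi_j(2A)^{k-j-1}\in[0,1].$$

*Decoding on a grid.* Let $K=\lceil\epsilon^{-1/\min(q,1)}\rceil+2d+1\le b^{CD}$, and let $x\in K^{-1}\{0,\dots,K-1\}^d$. By Lemma 6(a), a program computes
$$x_1=\lfloor Rx\rfloor/R,\qquad\mu=\lfloor RMx\rfloor-M\lfloor Rx\rfloor,\qquad\nu=\lfloor bRMx\rfloor-b\lfloor RMx\rfloor.$$
The lemma applies because all arguments lie in $K^{-1}\mathbb Z^d$ and are bounded by $b^{CD}$. As $R^d\le n^2D$, a bounded number of applications of Lemma 7 retrieves $c_1$ and $Y_1$ for the cube containing $x$.

We now run through $k=1,\dots,M^d$, keeping $Y_k$, $c_k$ and $\mu-\mu_k$ in the state. Since $2AY_k=2\xi_k+Y_{k+1}$ with $Y_{k+1}\in[0,1]$,
$$\xi_k=\sum_{j=1}^{A-1}\big(\sigma(2AY_k-2j+1)-\sigma(2AY_k-2j)\big).$$
So a step gives $\xi_k$ and $Y_{k+1}$. The pair $(\xi_k,\nu)$ is encoded affinely by an integer below $Ab^d\le b^C$. A further step therefore gives $c_{k+1}-c_k$ and $h^q\hat e_k(\nu/b)$.

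Apply $\operatorname{cl}(\,\cdot\,,C\sigma(1-\|\mu-\mu_k\|_1))$ to each entry of $(c_k,h^q\hat e_k(\nu/b))$, and add the result to an accumulator. For large enough $C$, this adds the vector if $\mu=\mu_k$ and zero otherwise. Then update $c_k$ and $\mu-\mu_k$. Each round takes a bounded number of steps, and there are at most $D$ rounds.

At the end, the accumulator holds the data of the cell $k$ containing $x$. Write $x=x_k+hy$, so that $\nu=\lfloor by\rfloor$. Then
$$|f(x)-P_k(x)-h^q\hat e_k(\nu/b)|\lesssim h^q\big(b^{-\min(q,1)}+(\log b)^{-q/d}\big)\lesssim\epsilon.$$
Evaluating $P_k$ by Lemma 6(c) gives a program with error $\lesssim\epsilon$ on the grid.

*Extension to the cube.* For $x\in[0,1]^d$ and $j=0,\dots,2d$, let
$$t^j=(K-1)x+\frac j{2d+1}(1,\dots,1).$$
Apply Lemma 6(a) to the coordinates of $t^j$, divide by $K$, and run the preceding program.

For each coordinate, at most one $j$ gives a fractional part greater than $1-1/(2d+1)$. Thus at least $d+1$ of the $2d+1$ runs use a grid point within $2/K$ of $x$ in the maximum norm. Each of these runs returns $f(x)+\mathcal O(\epsilon)$, and hence so does the median of all runs. The median is a fixed composition of minima and maxima. Clipping it to $[-1,1]$ completes the proof. ∎

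### 3.3 Estimating $E(N,L,B)$ from above

Let $L\ge C_*L_*$. With a small constant $c_1>0$, choose
$$b=\max\big(2,\lfloor e^{\gamma/(2C_0)}\rfloor\big),\qquad D=\lfloor c_1L\min(1,\gamma)\rfloor.$$
Then $b^{C_0}\le\max(2^{C_0},\sqrt N)\le N/2$ and $\log b\asymp\max(1,\gamma)$. If $C_*$ is large in terms of $c_1$, then (2) gives $D\ge1$, $D\log b\asymp c_1L\gamma$ and $N\le b^D$.

Take $g$ from Proposition 8, and apply (5) and Lemma 5 to $g+1$. This realizes $g$ with width $N$, parameters bounded by $B$, and depth at most
$$C\big(D+\gamma^{-1}D\log b+L_*\big)\le C(c_1L+L_*).$$
Choosing first $c_1$ small and then $C_*$ large makes this at most $L$. Since $D^2\log b\asymp L^2\min(\gamma,\gamma^2)$, we obtain
$$E(N,L,B)\lesssim\big(N^2L^2\min(\gamma,\gamma^2)\big)^{-q/d}.$$
This is the upper bound in Theorem 3(iii) unless $d=1$ and $\gamma<1$. That case is Proposition 13. The lower bounds are Propositions 9 and 11.

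## 4 Conclusions

The parameters of optimally approximating ReLU networks can decay almost like the reciprocal of the width. Theorem 3 gives the exact order of the error in terms of all three resources. For example, width $N$, depth $L\ge C\log N$ and $B=2/N$ suffice for the error $\mathcal O((NL)^{-2q/d})$ of [3]. The weight decay penalty of such a network is $\|\theta\|_2^2\le2N^2LB^2=8L$.

The theorem does not determine the error for $1/N<B<1/(N-2)$, or for depths within a constant factor of $L_*$. We have not tracked the dependence of the constants on $d$ and $q$. The bounds concern the magnitude of real parameters and impose no limit on their precision.

## Appendix A. Lower bounds for networks with small parameters

Put $\lambda=NB$, and pad all hidden layers to exactly $N$ neurons. Every weight matrix has Frobenius norm at most $\lambda$. Its norm as an operator on $\ell^\infty$ is also at most $\lambda$.

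### A.1 The critical depth

**Proposition 9.** *Assertions (i) and (ii) of Theorem 3 hold. The single function $f(x)=x_1-\frac12$ gives both bounds.*

On $\mathbb R^N$ we use the norm $|z|=(N^{-1}\sum_iz_i^2)^{1/2}$. For entrywise nonnegative vectors $z,z'$, put
$$M(z,z')=\max(|z|,|z'|),\qquad\rho(z,z')=\min_{0\le t\le1}|tz-(1-t)z'|.$$
To produce outputs of opposite signs, a network must make $\rho$ large. The next lemma shows that, for small $\gamma$, a layer which does not decrease $\rho$ must strongly decrease $M$.

**Lemma 10.** *Let $0<\gamma\le20^{-4}$. Consider a layer $z\mapsto\sigma(wz+\beta)$ on $\mathbb R^N$ with parameters bounded by $B$. Let $M,\rho$ belong to a pair of nonnegative vectors, and $M_+,\rho_+$ to its image. Then*
$$M_+\le\lambda M+B,\qquad\rho_+\le\lambda\rho+B.$$
*If moreover $\rho_+\ge\rho\ge B/\gamma$, then $M_+\le\gamma^{1/4}M$.*

*Proof.* The first inequality is immediate. Let $v=tz-(1-t)z'$ attain $\rho$. Since $\sigma$ is positively homogeneous and $1$-Lipschitz, $\rho_+\le|wv|+B$. This gives the second inequality.

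Suppose that $\rho_+\ge\rho\ge B/\gamma$, and put $s=z+z'$. The minimum of $|ts-z'|$ over all real $t$ is attained in $[0,1]$, because $\langle z,s\rangle$ and $\langle z',s\rangle$ are nonnegative. Hence $v\perp s$, and both vectors are nonzero. The Frobenius bound gives
$$\frac{|wv|^2}{|v|^2}+\frac{|ws|^2}{|s|^2}\le e^{2\gamma}.$$
As $|wv|\ge\rho_+-B\ge(1-\gamma)|v|$, we obtain $|ws|\le\sqrt{5\gamma}\,|s|\le5\sqrt\gamma M$.

Now $z=v+(1-t)s$ and $z'=-v+ts$. Let $s_+$ be the sum of the images of $z$ and $z'$. Using $\sigma(a)+\sigma(-a)=|a|$ in each entry, we find
$$|s_+|\le|wv|+|ws|+2B\le\tfrac32\rho+5\sqrt\gamma M.$$
Taking $t=1/2$ in the definition of $\rho_+$ shows that $\rho\le\rho_+\le|s_+|/2$. Therefore
$$M_+\le|s_+|\le20\sqrt\gamma M\le\gamma^{1/4}M.\qquad∎$$

*Proof of Proposition 9.* Suppose that a network $\phi$ of depth $L'\le L$ approximates $f$ with error less than $1/4$. Then $\phi(e_1)>1/4$ and $\phi(0)<-1/4$, where $e_1$ is the first unit vector. It follows that
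$$\tfrac12<\phi(e_1)-\phi(0)\le B\lambda^{L'-1}=\lambda^{L'}/N.$$
This is impossible if $\lambda\le1$, which proves (i). Otherwise it gives $L'\ge\gamma^{-1}\log(N/2)$, which proves (ii) for $\gamma\ge20^{-4}$.

Let $\gamma<20^{-4}$. We may assume $N\gamma\ge256$. Indeed, if $2\le N\gamma<256$, we increase $B$ until $N\gamma=256$, which changes $L_*$ by a bounded factor. Put $\tau=B/\gamma\le2/(N\gamma)<1/8$.

Let $M_l,\rho_l$ belong to the $l$-th hidden states at the inputs $e_1$ and $0$. Then $\rho_1\le M_1\le2B\le\tau$. For every $t\in[0,1]$ we have $t\phi(e_1)-(1-t)\phi(0)>1/4$. Hence $\lambda\rho_{L'-1}+B>1/4$, and $\rho_{L'-1}\ge1/8$. By Lemma 10 and $\lambda+\gamma\le e^{2\gamma}$,
$$\rho_{l+1}\le e^{2\gamma}\max(\rho_l,\tau),\qquad M_{l+1}\le e^{2\gamma}\max(M_l,\tau).$$

Let $l_0$ be the last index with $\rho_{l_0}\le\tau$. Let $T$ count the indices $l_0<l\le L'-2$ with $\rho_{l+1}\ge\rho_l$. Then $1/8\le e^{2\gamma(T+1)}\tau$, which implies
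$$T\ge\frac{\log(N\gamma)}{8\gamma}.$$
For $l>l_0$ we have $M_l\ge\rho_l>\tau$. At each of the $T$ counted indices, the last assertion of Lemma 10 applies. Consequently,
$$\tfrac18\le M_{L'-1}\le\tau e^{2\gamma L}\gamma^{T/4}.$$
This yields
$$L\ge\frac{T\log(1/\gamma)}{8\gamma}\ge\frac{\log(N\gamma)\log(1/\gamma)}{64\gamma^2}\gtrsim L_*,$$
and proves (ii). ∎

### A.2 The approximation rate

**Proposition 11.** *If $L\ge L_*$, then $E(N,L,B)\gtrsim(N^2L^2\gamma)^{-q/d}$. If also $d\ge2$, then $E(N,L,B)\gtrsim(N^2L^2\gamma^2)^{-q/d}$.*

*Proof. Test functions.* Choose a smooth $\psi$ that is supported in $(-\frac12,\frac12)^d$ and equals one on $[-\frac14,\frac14]^d$. Let $\psi_1(y)=y_1\psi(y)$. Let $\psi_2(y)=y_2\psi(y)$ if $d\ge2$, and $\psi_2=0$ if $d=1$.

Divide $[0,1]^d$ into $m^d$ equal cubes with centers $x_j$. For a sufficiently small constant $c_0\in(0,1]$, all functions
$$f_\omega(x)=c_0m^{-q}\sum_j\psi_{\omega_j}(m(x-x_j)),\qquad\omega\in\{1,2\}^{m^d},$$
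belong to $\mathcal F$. Put $\epsilon=c_0m^{-q}/32$. Distinct functions in this family are at least $8\epsilon$ apart. Assume that $E(N,L,B)<\epsilon$, and choose a network within $\epsilon$ of each $f_\omega$.

*Rounding.* The $l$-th hidden state is bounded entrywise by $(l+1)\lambda^l$. Round all parameters toward zero to multiples of $\eta=\epsilon/(2NL^2\lambda^L)$. The resulting entrywise changes $\Delta_l$ in the states satisfy $\Delta_0=0$ and
$$\Delta_l\le\lambda\Delta_{l-1}+2NL\lambda^{l-1}\eta.$$
So the output changes by at most $\epsilon$. The rounded networks $\phi_\omega$ are within $2\epsilon$ of $f_\omega$, and are therefore distinct. Each parameter takes at most $e^H$ values, where $H=\log(3/\eta)$. There are at most $L$ depths and at most $2N^2$ parameters per layer. Counting gives
$$m^d\lesssim N^2LH.\tag{6}$$

*Contraction of area.* Let $d\ge2$ and $k=\lceil3H\rceil$. We claim that $\omega$ is determined by the depth $L'$ of $\phi_\omega$ and its first $\min(k,L')$ layers. This is clear if $L'\le k$.

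Otherwise, suppose that these data agree for some $\omega\ne\omega'$. Without loss of generality, $\omega_j=1$ and $\omega'_j=2$ for some $j$. Consider $\Phi=(\phi_\omega,\phi_{\omega'})$ on the square
$$\Sigma=x_j+m^{-1}\big([-\tfrac14,\tfrac14]^2\times\{0\}^{d-2}\big).$$
The map $(f_\omega,f_{\omega'})$ is an affine bijection from $\Sigma$ onto $[-8\epsilon,8\epsilon]^2$. Denote its inverse by $J$. For $p\in[-6\epsilon,6\epsilon]^2$, the map $z\mapsto z-\Phi(Jz)+p$ sends $[-8\epsilon,8\epsilon]^2$ into itself. Brouwer's fixed point theorem gives $p\in\Phi(\Sigma)$. Thus $\Phi(\Sigma)$ has area at least $\epsilon^2$.

For a matrix $W$, let $a(W)$ be the product of its two largest singular values. It is submultiplicative, being the operator norm of $\bigwedge^2W$. It also satisfies $a(W)\le\|W\|_F^2/2$.

The activation patterns of the two networks divide $\Sigma$ into finitely many pieces. On each piece, $\Phi$ is affine with linear part $UW_k\cdots W_1$. The matrices $W_l$ come from the shared layers and have Frobenius norm at most $\lambda$. The two rows of $U$ come from the remaining layers and have Euclidean norm at most $\lambda^{L'-k}$. The determinant is therefore bounded in modulus by
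$$\lambda^{2(L'-k)}(\lambda^2/2)^k\le\lambda^{2L}2^{-k}.$$
Since $\Sigma$ has area at most one, we obtain $2^k\le(\lambda^L/\epsilon)^2\le e^{2H}$. This contradicts $k\ge3H$ and proves the claim. Counting only the first $k$ layers now gives
$$m^d\lesssim N^2H^2.\tag{7}$$

*Choice of $m$.* Put $G=L\gamma$. By (2), $G\gtrsim\log N$, and also $L\le NG$. Hence $H\lesssim G+\log m$. Let $P=N^2LG$ when using (6), and $P=N^2G^2$ when using (7). In both cases $\log P\lesssim G$.

For $K\ge1$ and $m=\lceil(KP)^{1/d}\rceil$, the corresponding inequality implies $K\lesssim(1+\log K)^2$. This is false for a sufficiently large constant $K$. Therefore $E(N,L,B)\ge\epsilon\gtrsim P^{-q/d}$. ∎

## Appendix B. A faster rate in dimension one

Let $d=1$ and $\gamma<1$. The construction of Section 3 computes in only about $L\gamma$ layers and amplifies in the others. To use a fixed proportion of all layers, we divide the interval into windows and treat them one after another. An input is strongly attenuated only while its own window is treated. The next lemma lets all other inputs pass through the same layers with little loss.

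**Lemma 12.** *Suppose that $b^{C_0}\le N/2$ and $0<\delta<1$, and that a program computes $F:[0,1]\to\mathbb R$. There are a number $\kappa\in[\delta N^{-CD},1/2]$ independent of $F$, a function $\zeta:[0,1]\to[-\delta/2,\delta/2]$, and a map $\Psi(y,y',u)\in\mathbb R^3$ on $[0,1]^2\times[0,\infty)$ of cost $(CD,CD/N)$, such that*
$$\Psi_1=\kappa y,\qquad|\Psi_3-u|\le\delta/2,$$
$$\Psi_2=\kappa F(y')\ \text{ if }u=0,\qquad\Psi_3=u+\zeta(y')\ \text{ if }u\ge\delta.$$

*Proof. Layout.* First realize $(y,y')\mapsto(y,F(y'))$ as follows. Before and after each operation of the program, store the state in a layer of registers $\sigma(\pm v)$. Call these layers *idle*. Carry $y$ in one additional register that interacts with no other neuron. By appending idle layers, we may use the same number $T\le CD$ of hidden layers for all $F$.

Give each hidden layer $p\le C$ register positions and $N-p$ *main* positions. The hidden neurons of the steps and the table neurons occupy main positions. Fill all unused positions with neurons whose incoming parameters vanish.

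Each layer then has at least one unused main neuron, whose value is zero. Choose its outgoing weights so that, for each neuron of the next layer, the weights from all main neurons sum to zero. This changes no value, and all parameters are bounded by $N^2$.

Put
$$\omega=\frac1N-\frac1{N^2},\qquad\vartheta=(N-p)\omega,\qquad\kappa_0=\frac{\delta\vartheta^T}{2T}.$$
Rescale the values in layer $l$ by $\kappa_0N^{-4l}$, for $1\le l\le T+1$. Now all weights are bounded by $N^{-2}$. The first-layer weights and all biases are bounded by $\kappa_0N^{-2}$. By induction, all hidden values are at most $\kappa_0$.

*Modification.* Make the following changes.

1. Feed $u$ with weight one into every main neuron of the first layer, which is idle.
2. Add $\omega$ to every weight between main neurons.
3. In each later idle layer, give the main neurons the bias $-\kappa_0$.
4. In the second layer of each call, add $-\omega$ to the weights from the register holding (4) to all main neurons.
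5. Add a third output, equal to $\omega$ times the sum of the main neurons in layer $T$.

The resulting network is normalized. Let $\Psi$ be its output divided by $\vartheta^T$. As $\log(1/\vartheta)\lesssim1/N$, this map has the asserted cost. Moreover, $\Psi_1=\kappa y$ with $\kappa=\delta N^{-4(T+1)}/(2T)$.

*The case $u=0$.* We check by induction that the modifications leave all hidden values unchanged. Change 2 adds to each main preactivation $\omega$ times the sum of the preceding main neurons. After an idle layer, this sum is zero. In the second layer of a call, change 4 cancels the added term exactly, by (4). In an idle layer, the added term is at most $\kappa_0$, so change 3 keeps the main neurons at zero. These cases cover all layers after the first. Hence $\Psi_2=\kappa F(y')$.

*General $u\ge0$.* Let $\zeta_l$ be the vector of values in layer $l$, with $\vartheta^{l-1}u$ subtracted from each main entry. The weights from the main neurons sum to $\vartheta$ for a main target and to zero for a register. Each preactivation in layer $l+1$ is therefore an affine function of $\zeta_l$, plus $\vartheta^lu$ if the neuron is a main neuron. This affine function is bounded in modulus by $\|\zeta_l\|_\infty+\kappa_0$.

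Since $|\sigma(U+t)-U|\le|t|$ for $U\ge0$, induction gives
$$\|\zeta_l\|_\infty\le l\kappa_0\le\vartheta^T\delta/2.$$
Thus $|\Psi_3-u|\le\delta/2$. If $u\ge\delta$, the same estimate shows that all main preactivations are positive. By induction, the main entries of $\zeta_l$ then depend only on $y'$. This defines $\zeta(y')$ and completes the proof. ∎

**Proposition 13.** *If $d=1$, $\gamma<1$ and $L\ge C_*L_*$, then $E(N,L,B)\lesssim(N^2L^2\gamma)^{-q}$.*

*Proof.* With a small constant $c_1>0$, choose
$$b=\lfloor N^{1/(2C_0)}\rfloor,\qquad D=\Big\lfloor\frac{c_1L\gamma}{\log N}\Big\rfloor,\qquad S=\Big\lceil\frac{\log N}\gamma\Big\rceil.$$
By (2), we have $N\le b^D$ if $C_*$ is large in terms of $c_1$. Also $S\le N^2$. Put
$$\epsilon=(SN^2D^2\log N)^{-q},\qquad\delta=\min\big(\tfrac18,\epsilon^{1/\min(q,1)}\big).$$
Once $c_1$ is fixed, $\epsilon\asymp(N^2L^2\gamma)^{-q}$.

*Approximation on a window.* Let $f\in\mathcal F$, and set $\tilde f(X)=1+f(X/S)$ for $X\in[0,S]$. For $0\le k<S$, let $p_k$ be the Taylor polynomial of degree $r$ of $y\mapsto\tilde f(k+y)$ at zero. Then $S^q(\tilde f(k+\cdot)-p_k)\in\mathcal F$. Proposition 8 and Lemma 6(c) give a program computing $F_k:[0,1]\to[0,2]$ with
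$$|F_k(y)-\tilde f(k+y)|\lesssim\epsilon.$$
We apply Lemma 12 to each $F_k$, with the same $\delta$ and $\kappa$.

*The state between windows.* Before window $k$, the state will be
$$(a,v)=\big(\sigma(X-k),\ \kappa\delta\,g_k(X)\big),$$
where
$$0\le g_k\le2,\qquad g_k=\tilde f(k)\ \text{on }[k,S],\qquad|g_k-\tilde f|\le C\epsilon\ \text{on }[0,k].\tag{8}$$
We start with $X=Sx$ and $g_0=\tilde f(0)$. Note that (8) implies $0\le v\le\delta$.

Let $\Psi$ and $\zeta$ belong to $F_k$. Evaluate $\Psi$ at
$$y=\min(a,1),\qquad y'=\max(\delta,\min(a,1-\delta)),$$
$$u=\sigma\big(\delta+v-\sigma(a-\delta)\big)+\sigma(a-1+3\delta).$$
The following three cases describe what can be recovered.

- If $a\le\delta$, then $u=\delta+v$ and $y'=\delta$. So $A:=(\Psi_3-\zeta(\delta)-\delta)/(\kappa\delta)$ equals $g_k(X)$.
- If $3\delta\le a\le1-3\delta$, then $u=0$ and $y'=y$. So $A':=\Psi_2/\kappa$ equals $F_k(y)$.
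- If $a\ge1-\delta$, then $u=a-1+3\delta$ and $y'=1-\delta$. So $\Psi_3-\zeta(1-\delta)-3\delta=a-1$.

For $a<1-\delta$ we have $u\le2\delta$, and hence $\Psi_3-\zeta(1-\delta)-3\delta\le0$. Thus, for every input, the next first coordinate is
$$\sigma\big(\Psi_3-\zeta(1-\delta)-3\delta\big)=\sigma(X-k-1).$$

For the second coordinate, put $\ell=(1-y)\tilde f(k)+y\tilde f(k+1)$ and define
$$g_{k+1}=\ell+\operatorname{cl}\Big(A-\ell,\ \tfrac2\delta\sigma(\delta-y)\Big)+\operatorname{cl}\Big(A'-\ell,\ \tfrac2\delta\sigma\big(\min(y,1-y)-3\delta\big)\Big).\tag{9}$$
If $X\le k$, then $y=0$ and $g_{k+1}=g_k$. If $X\ge k+1$, then $y=1$ and $g_{k+1}=\tilde f(k+1)$. If $4\delta\le y\le1-4\delta$, then $g_{k+1}=F_k(y)$.

For the remaining $y$, the value $\ell$ is within $C\epsilon$ of $\tilde f(X)$, by the choice of $\delta$. At most one of the clipping radii in (9) is positive. If the first is positive, then $y<\delta$ and $g_{k+1}$ lies between $\ell$ and $\tilde f(k)$. If the second is positive, then $g_{k+1}$ lies between $\ell$ and $F_k(y)$. Otherwise $g_{k+1}=\ell$. This proves (8) for $k+1$. The errors do not accumulate, because the values on $[0,k]$ are unchanged.

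*Total cost.* The map $(a,v)\mapsto(y,y',u)$ is a network of bounded size with bounded parameters. So is the map from $\Psi$ to the next state. To see this, multiply (9) by $\kappa\delta$. The quantities $\kappa\delta\ell$, $\kappa\delta A$ and $\kappa\delta A'$ are affine in $\Psi$ with bounded coefficients. The two radii become
$$2\sigma(\kappa\delta-\Psi_1)\qquad\text{and}\qquad2\sigma\big(\min(\Psi_1,\kappa-\Psi_1)-3\kappa\delta\big).$$
By Lemmas 4 and 12, each window therefore has cost $(CD,\,C+CD/N)$.

The initial multiplication by $S$ and the final division by $\kappa\delta$ add a cost of $(C,\,CD\log N)$, since $\log(S/(\kappa\delta))\lesssim D\log N$. Altogether, $x\mapsto g_S(Sx)$ has cost
$$\big(CSD,\ C(S+SD/N+D\log N)\big).$$

We have $1/(N\gamma)\le1/2$ and $\gamma^{-1}\log N\le S$. By (2), also $S/\gamma\lesssim L_*$. Lemma 5 thus realizes $g_S(Sx)-1$ with width $N$, parameters bounded by $B$, and depth at most
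$$C(SD+L_*)\le C(c_1L+L_*).$$
This is at most $L$ if $c_1$ is small and $C_*$ is large. By (8), the error is at most $C\epsilon$. This proves the proposition and completes the proof of Theorem 3. ∎

## References

[1] P. L. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10, 1998.

[2] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

[3] M. Holler, E. Morina. On the growth of the parameters of a class of approximating ReLU neural networks. arXiv:2406.14936.

[4] A. Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. arXiv:2209.15055.

[5] Y. Jiao, Y. Wang, Y. Yang. Approximation bounds for norm constrained neural networks with applications to regression and GANs. *Applied and Computational Harmonic Analysis* 65, 2023.

[6] A. N. Kolmogorov, V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk* 14, 1959.

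[7] B. Li, Z. Shen, H. Yang, S. Zhang. Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710.

[8] J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis* 53, 2021.

[9] T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

[10] W. Ou, H. Bölcskei. Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378.

[11] W. Ou, P. Schenkel, H. Bölcskei. Three quantization regimes for ReLU networks. arXiv:2405.01952.

[12] Z. Shen, H. Yang, S. Zhang. Nonlinear approximation via compositions. *Neural Networks* 119, 2019.

[13] Z. Shen, H. Yang, S. Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. *Journal de Mathématiques Pures et Appliquées* 157, 2022.

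[14] H. T. Siegelmann, E. D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences* 50, 1995.

[15] N. Timor, G. Vardi, O. Shamir. Implicit regularization towards rank minimization in ReLU networks. arXiv:2201.12760.

[16] Y. Yang. On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. arXiv:2409.00901.

[17] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

[18] D. Yarotsky, A. Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. *NeurIPS*, 2020.
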